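\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}[thm]
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pm}{\mathcal{P}(\mu)}
\newcommand{\Vm}{\mathcal{V}(\mu)}
\newcommand{\Pol}{\mathrm{Pol}}

\title{Finitely many signals for a continuum of objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider information design with finitely many states and a continuum of smooth objective functions. Carath\'eodory's theorem then gives no bound on the number of signals. I prove that for an open and dense set of objectives there is a number $K$ such that every Pareto efficient information structure, at every prior, has at most $K$ signals. This is false in the $C^r$ topology for each finite $r\ge2$. The main application is screening with information when types and actions are both continuous. Generically, every incentive compatible menu can be replaced by a menu of $K$-signal experiments, at no loss to the sender or to any type. For arbitrary smooth payoffs with distinguishable types, any generic information cost, however small, makes the optimal experiment of almost every type finite. Examples show that genericity and smoothness are both needed.
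\end{abstract}

\section{Introduction}
Fix a finite state space $X$ and write $\nu\in\Delta(X)$ for a belief. An information structure, or experiment, at prior $\mu$ is an element of $\Pm=\{P\in\Delta^2(X):E_P[\nu]=\mu\}$. Its signals are the points of its support. Let $\Theta\subset\R^d$ be a closed cube and let $V\in C^\infty(\Theta\times\Delta(X),\R^n)$. Each component of each $V_\theta=V(\theta,\cdot)$ is an objective function, and $P$ generates the profile $v_P(\theta)=E_P[V_\theta]$. Given an aggregator $f$ and a set $D$ of admissible profiles, the designer solves
\begin{align}
\sup_{P\in\Pm}f(v_P)\qquad\text{s.t.}\quad v_P\in D.\label{eq:P}
\end{align}
I ask whether finitely many signals are enough.

With one objective, $|X|$ signals suffice (Aumann and Maschler, 1995; Kamenica and Gentzkow, 2011). With $N$ objectives, Zhong (2018) obtains $(N+1)|X|$ for general $f$ and $D$. For a linear objective and $N$ constraints the bound is $|X|+N$ (Le Treust and Tomala, 2019; Doval and Skreta, 2024), and it is tight (Babichenko et al., 2021). The bounds for screening in Zhong (2018) and Candogan and Strack (2023) also grow with the number of types. All these results count linear equations, so they are silent about a continuum. In particular, Zhong (2018) sets aside screening with infinitely many types and infinitely many actions.\footnote{Sun and Zhang (2026) obtain a bound that does not depend on the type space, in a different problem where the count is governed by the dimension of the principal's decision.} Discreteness is known in some analytic one-dimensional models (Smith, 1971; Jung et al., 2019). It rests on the fact that an analytic function of one variable has isolated zeros, which does not extend to smooth functions or to several variables.

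In Section \ref{sec:main} I show that for an open and dense set of $V$, one number $K$ bounds the signals on the whole Pareto frontier. It therefore serves every prior, every monotone $f$ and every monotone $D$. If $V$ is not generic, a small generic cost of information restores a finite bound, now for all Lipschitz aggregators. I also show that no finite degree of smoothness is enough for the first result.

Section \ref{sec:app} applies these theorems to screening with a continuum of types and actions. Generically it is without loss to offer $K$-signal experiments, with $K$ independent of the prior and the type distribution (Proposition \ref{prop:screen}). No single crossing or first order approach is assumed. For non-generic payoffs I construct integrable Lagrange multipliers for the continuum of incentive constraints, and deduce finiteness under a generic cost. Two examples show that a continuum of signals can otherwise be necessary.

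The proofs count the points at which a Lagrangian touches a supporting hyperplane. The difficulty is that the Lagrangians form an infinite dimensional family, and the multiplier adjusts to any perturbation of the payoffs. The key step, Lemma \ref{lem:perturb}, finds one perturbation that controls the entire family. It builds on three existing ideas. Lemma \ref{lem:codim} is a form of a theorem of Tougeron (1972). Lemma \ref{lem:count} is the classical bound of zeros by multiplicity, which I prove with Kergin interpolation, as used for counting zeros by Gass and Stecconi (2024) and Ancona and Letendre (2023). Replacing smooth functions by polynomials at small scales follows Yomdin (1983).

\section{Information possibility set}
Notation: $B=C^2(\Theta,\R^n)$. The norm on $B$ is the largest absolute value taken by a component, or by its first or second derivative in a unit direction. Spaces of $C^\infty$ functions carry the topology of uniform convergence of each derivative, and are Baire spaces. The set $\Pm$ is convex, compact and metrizable in the weak$^*$ topology. Standard theorems are stated in the appendix.

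\begin{defi}
The possibility set is $\Vm=\{v_P:P\in\Pm\}\subset B$. A multiplier is an element $\lambda\in B^*$. Its Lagrangian is the function $\lambda V(\nu)=\lambda(V(\cdot,\nu))$, so that $\lambda(v_P)=E_P[\lambda V]$.
\end{defi}

By the Arzel\`a--Ascoli theorem the affine map $P\mapsto v_P$ is continuous, so $\Vm$ is compact and convex. For each $m$,
\begin{align}
\|\lambda V\|_{C^m}\le C_m\|\lambda\|\,\|V\|_{C^{m+2}}.\label{eq:bound}
\end{align}
Hence if $\Lambda\subset B^*$ is weak$^*$ compact, the same theorem shows that $\Lambda V=\{\lambda V:\lambda\in\Lambda\}$ is compact in $C^\infty(\Delta(X))$.

Let $\Pol_m$ be the polynomials of degree at most $m$ in $z\in\R^k$, where $k\ge1$. Let $\mathfrak m\subset\R[z]$ be the ideal of polynomials vanishing at $0$. For a polynomial $p$, let $J(p)$ be the ideal generated by $\partial_ip-\partial_ip(0)$, $i=1,\dots,k$. Define
\[
d_m(p)=\dim\R[z]/(J(p)+\mathfrak m^m),\qquad \Sigma_m=\{p\in\Pol_m:d_m(p)\ge m\}.
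\]
Equivalently, $d_m(p)$ is the codimension in $\Pol_{m-1}$ of the span of
\begin{align}
z^\beta\,(\partial_ip-\partial_ip(0)),\qquad |\beta|<m,\quad i\le k,\label{eq:gen}
\end{align}
each truncated at degree $m-1$. It depends only on the terms of $p$ of degree at most $m$. It is unchanged when $p(z)$ is replaced by $ap(bz)$ with $a,b\ne0$.

Fix affine coordinates $y\in\R^k$ on each face $S$ of $\Delta(X)$ of dimension $k\ge1$, including $\Delta(X)$ itself. Let $T^m_yh\in\Pol_m$ be the Taylor polynomial of $z\mapsto h(y+z)$ along $S$.

\begin{defi}
A function $h\in C^\infty(\Delta(X))$ is regular on $S$ if there is $m$ such that $T^m_yh\notin\Sigma_m$ for all $y\in S$. It is regular if it is regular on every face of positive dimension.
\end{defi}

For $m=2$ the condition says that the Hessian is nonsingular. Larger $m$ allows degeneracy of finite order.

\begin{lem}\label{lem:codim}
$\Sigma_m$ is an algebraic set, and its codimension in $\Pol_m$ tends to infinity with $m$.
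\end{lem}
\begin{proof}
The truncations of \eqref{eq:gen} are linear in $p$, so $\Sigma_m$ is defined by the vanishing of minors.

Suppose $d_m(p)<m$. Since $1=d_1\le\dots\le d_m$, we have $d_j=d_{j+1}$ for some $j<m$. This means $\mathfrak m^j\subset J(p)+\mathfrak m^{j+1}$. Multiplying repeatedly by $\mathfrak m$ gives $d_{m'}=d_j$ for all $m'\ge j$. So for $m'\ge m$, truncation maps $\Sigma_{m'}$ into $\Sigma_m$, and the codimension is nondecreasing.

Let $m'=m^k+1$. Given $p\in\Pol_m$, put $\tilde p=p+\sum_iz_i^{m+1}$. Modulo $J(\tilde p)$, each $z_i^m$ equals a polynomial of lower degree. So the $m^k$ monomials with all exponents below $m$ span $\R[z]/J(\tilde p)$, and $\tilde p\notin\Sigma_{m'}$. Thus $\Sigma_{m'}$ meets every fiber of the truncation $\Pol_{m'}\to\Pol_m$ in a proper algebraic subset. By Theorem \ref{thm:semi}, its codimension exceeds that of $\Sigma_m$.
\end{proof}

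\begin{lem}\label{lem:count}
Regularity on a face is an open property. Every compact set of regular functions has a neighborhood $\mathcal U$ and a number $K$ such that, for all $h\in\mathcal U$ and all $\mu$, every maximizer of $E_P[h]$ on $\Pm$ has at most $K$ signals.
\end{lem}
\begin{proof}
Openness holds because $\Sigma_m$ is closed and $S$ is compact. For the second claim, by compactness it is enough to treat one regular function $h$.

\emph{Step 1: on a neighborhood of $h$, the gradient along $S$ takes each value a bounded number of times.} Let $m$ be as in the definition of regularity. If the claim fails, there are $h_j\to h$ and $b_j\in\R^k$ such that $\nabla h_j=b_j$ has at least $j$ solutions in $S$. By the pigeonhole principle, along a subsequence we can pick sets $Y_j$ of $m$ distinct solutions that shrink to one point of $S$. Take that point as the origin and let $p=T_0^mh$. Then $b_j\to\nabla h(0)$.

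Polynomials of degree at most $m-1$ take arbitrary values at $m$ distinct points. So those vanishing on $Y_j$ form a subspace $I_j\subset\Pol_{m-1}$ of codimension $m$. The functions $z^\beta(\partial_ih_j-b_{j,i})$ vanish on $Y_j$, so their Kergin interpolants on $Y_j$ lie in $I_j$. By Theorem \ref{thm:kergin}, these interpolants converge to the truncations of \eqref{eq:gen}. Rank cannot increase in a limit. Hence $d_m(p)\ge m$, a contradiction.

\emph{Step 2: counting signals.} Let $g$ lie in the neighborhood of Step 1 for every face, and let $P$ maximize $E_P[g]$ on $\Pm$. Let $S_\mu$ be the face that contains $\mu$ in its relative interior. Then $P$ is supported on $S_\mu$. The concavification of $g$ on $S_\mu$ has a supporting affine function $\ell$ at $\mu$. We have $g\le\ell$ on $S_\mu$ and $E_P[g]=\ell(\mu)=E_P[\ell]$, so $g=\ell$ at every signal. A signal in the relative interior of a face $S\subset S_\mu$ therefore solves $\nabla g=\nabla\ell$ along $S$. Sum the bounds of Step 1 over the faces and add $|X|$ for the vertices.
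\end{proof}

\begin{lem}\label{lem:perturb}
Fix a face $S$, a compact set $\mathcal K\subset C^\infty(\Delta(X))$, integers $q,r\ge1$ and $\delta>0$. There are $Z_1,\dots,Z_q\in C^\infty(\Delta(X))$ with $\|Z_l\|_{C^r}<\delta$ such that $h+\sum_lc_lZ_l$ is regular on $S$ for every $h\in\mathcal K$ and every $c\in\R^q$ with $|c|\ge1$.
\end{lem}
\begin{proof}
Let $k=\dim S$. By Lemma \ref{lem:codim}, choose $m>r$ such that $\Sigma_m$ has codimension greater than $\dim\Pol_r+k+q$. By Theorem \ref{thm:semi}, the closed set
\[
\Gamma=\mathrm{cl}(\Sigma_m+\Pol_r)\subset\Pol_m
\]
is a finite union of submanifolds of codimension greater than $k+q$.

Let $\mathcal T$ be the trigonometric polynomials of degree at most $m$ on $\R^k$. For each $y$ the map $T_y^m:\mathcal T\to\Pol_m$ is onto, because the functions $\sin(z_i-y_i)$ are local coordinates at $y$. So
\[
(\psi,y,c)\longmapsto T^m_y(c\cdot\psi),\qquad \psi\in\mathcal T^q,\quad y\in\R^k,\quad |c|=1,
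\]
is a submersion. The preimage of $\Gamma$ is a finite union of submanifolds of dimension less than $\dim\mathcal T^q$. Its projection on $\mathcal T^q$ therefore has measure zero. Fix $\psi$ outside that projection. By periodicity and compactness there is $\eta>0$ with
\begin{align}
\mathrm{dist}\big(T^m_y(c\cdot\psi),\Gamma\big)\ge\eta\qquad\text{for all }y\in\R^k,\ |c|=1.\label{eq:gap}
\end{align}

Extend the coordinates on $S$ to an affine map $y:\Delta(X)\to\R^k$. For $0<\rho<1$ set
\[
Z_l(\nu)=\rho^{r+1/2}\,\psi_l(y(\nu)/\rho).
\]
Then $\|Z_l\|_{C^r}=O(\rho^{1/2})$. Let $g=h+c\cdot Z$ with $h\in\mathcal K$ and $|c|\ge1$. For $y\in S$,
\begin{align}
\frac{(T^m_yg)(\rho z)}{|c|\rho^{r+1/2}}=T^m_{y/\rho}\Big(\frac{c}{|c|}\cdot\psi\Big)(z)+\frac{(T^m_yh)(\rho z)}{|c|\rho^{r+1/2}}.\label{eq:zoom}
\end{align}
In the last term, the part of degree at most $r$ may be large, but it lies in $\Pol_r$. The remaining part is $O(\rho^{1/2})$ uniformly in $h$, $c$ and $y$, since $\mathcal K$ is bounded in $C^m$. If $T^m_yg$ were in $\Sigma_m$, so would be the left side of \eqref{eq:zoom}. The first term on the right would then be within $O(\rho^{1/2})$ of $\Gamma$. For small $\rho$ this contradicts \eqref{eq:gap}.
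\end{proof}

\section{Main theorem}\label{sec:main}
\subsection{Uniformly finite support}
\begin{thm}\label{thm:main}
Let $\Lambda\subset B^*\setminus\{0\}$ be weak$^*$ compact. For every $V$ in an open and dense subset of $C^\infty(\Theta\times\Delta(X),\R^n)$ there is $K<\infty$ with the following property. For all $\mu$ and all $\lambda\in\Lambda$, every maximizer of $\lambda(v_P)$ on $\Pm$ has at most $K$ signals. The same $K$ works on a neighborhood of $V$.
\end{thm}
\begin{proof}
Let $\mathcal G_S$ be the set of $V$ such that every member of $\Lambda V$ is regular on $S$.
\begin{itemize}
\item Openness: for $V\in\mathcal G_S$, the compact set $\Lambda V$ lies in the open set of functions regular on $S$. By \eqref{eq:bound}, so does $\Lambda V'$ for $V'$ near $V$.
\item Density: every $\lambda\in\Lambda$ is nonzero on some smooth element of $B$. By compactness there are smooth $g_1,\dots,g_q\in B$ such that $c(\lambda)=(\lambda(g_1),\dots,\lambda(g_q))$ never vanishes on $\Lambda$. Rescale them so that $|c(\lambda)|\ge1$. Given $V$, $r$ and $\delta$, apply Lemma \ref{lem:perturb} to $\mathcal K=\Lambda V$ and put
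\[
V'(\theta,\nu)=V(\theta,\nu)+\sum_lg_l(\theta)Z_l(\nu).
\]
Then $\lambda V'=\lambda V+c(\lambda)\cdot Z$, so $V'\in\mathcal G_S$. As $r$ and $\delta$ are arbitrary, $\mathcal G_S$ is dense.
\end{itemize}
The finite intersection $\bigcap_S\mathcal G_S$ is open and dense. For $V$ in it, apply Lemma \ref{lem:count} to $\Lambda V$, and use \eqref{eq:bound} for nearby $V'$.
\end{proof}

Call $P\in\Pm$ \emph{efficient} if no $Q\in\Pm$ has $v_Q^i(\theta)>v_P^i(\theta)$ for all $i$ and $\theta$. Order $B$ pointwise, and call $D\subset B$ \emph{increasing} if $v'\ge v\in D$ implies $v'\in D$.

\begin{cor}\label{cor:pareto}
For every $V$ in an open and dense set there is $K$ such that all efficient information structures, at all priors, have at most $K$ signals. If $f$ is upper semicontinuous and nondecreasing, and $D$ is closed, increasing and meets $\Vm$, then \eqref{eq:P} has a solution with at most $K$ signals.
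\end{cor}
\begin{proof}
Apply Theorem \ref{thm:main} to the set $\Lambda$ of probability measures on $\Theta\times\{1,\dots,n\}$. If $P$ is efficient, then $\Vm-v_P$ misses the open cone of strictly positive functions in $C(\Theta,\R^n)$. By separation, $P$ maximizes $\lambda(v_Q)$ over $Q\in\Pm$ for some $\lambda\in\Lambda$.

Problem \eqref{eq:P} has a solution $P$ by compactness. Fix $\theta_0$, and among all $Q$ with $v_Q\ge v_P$ choose one that maximizes $v_Q^1(\theta_0)$. It is efficient and solves \eqref{eq:P}.
\end{proof}

Neither convexity nor a constraint qualification is required. Monotonicity matters, since a continuum of equality constraints can pin down any $P$.

\subsection{Generic information cost}
Now keep $V$ fixed and arbitrary, and let information cost $\varepsilon(H(\mu)-E_P[H])$. Functions $H$ with negative definite Hessian form an open set. So a residual set of smooth functions is also residual among these cost functions.

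\begin{lem}\label{lem:mult}
Let $W$ be continuous and $P\in\Pm$. Suppose $E_Q[W]\le E_P[W]+L\|v_Q-v_P\|$ for all $Q\in\Pm$. Then $P$ maximizes $E_Q[W+\lambda V]$ on $\Pm$ for some $\lambda$ with $\|\lambda\|\le L$.
\end{lem}
\begin{proof}
The hypothesis says that
$\max_Q\min_{\|\lambda\|\le L}\{E_Q[W]-E_P[W]+\lambda(v_Q-v_P)\}\le0$.
Exchange the maximum and the minimum by Theorem \ref{thm:sion}.
\end{proof}

\begin{thm}\label{thm:cost}
For every smooth $V$ there is a residual set $\mathcal H_V\subset C^\infty(\Delta(X))$ with the following property. Given $H\in\mathcal H_V$, $\varepsilon>0$ and $L<\infty$, there is $K$ such that at every prior:
\begin{itemize}
\item[(i)] if $\|\lambda\|\le L$, every maximizer of $E_P[\lambda V+\varepsilon H]$ has at most $K$ signals;
\item[(ii)] if $f:B\to\R$ is $L$-Lipschitz, every maximizer of $f(v_P)+\varepsilon E_P[H]$ has at most $K$ signals.
\end{itemize}
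\end{thm}
\begin{proof}
For each integer $M$ the set $\mathcal K_M=\{\lambda V:\|\lambda\|\le M\}$ is compact. Consider the set of $H$ such that every member of $H+\mathcal K_M$ is regular on a face $S$. It is open by Lemma \ref{lem:count}. It is dense by Lemma \ref{lem:perturb}, applied with $q=1$ and $\mathcal K=H_0+\mathcal K_M$ for arbitrary $H_0$. Let $\mathcal H_V$ be the intersection of these sets over $S$ and $M$.

Part (i) is Lemma \ref{lem:count} for $H+\mathcal K_M$ with $M\ge L/\varepsilon$. A maximizer in (ii) satisfies the hypothesis of Lemma \ref{lem:mult} with $W=\varepsilon H$, so (i) applies.
\end{proof}

\subsection{Necessity of infinite smoothness}
\begin{thm}\label{thm:Cr}
Let $|X|=2$, $n=1$, $\Theta=[0,1]$ and $2\le r<\infty$. There is a nonempty open set $\mathcal O\subset C^r(\Theta\times\Delta(X))$ in which the following $V$ are dense: for some $\mu$ and some $P^*\in\Pm$ whose support is a nondegenerate interval, $P^*$ is the only $P\in\Pm$ with $v_P\ge v_{P^*}$. Hence Corollary \ref{cor:pareto} is false in the $C^r$ topology.
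\end{thm}
\begin{proof}
Identify $\Delta(X)$ with $[0,1]$ and write $z=\nu-\frac12$. Let $s$ be the largest even integer not above $r$. Let $p_j$ be the orthonormal Legendre polynomials on $[0,1]$. Let $\mathcal O$ be a small $C^r$ ball around
\[
V^0=-z^{s+2}+\sum_{j=2}^sp_j(\theta)z^j.
\]
It suffices to approximate each polynomial $V\in\mathcal O$. Put $\phi_0=1$, $\phi_1=z$, $\phi_j=\int p_jV\,d\theta$ for $2\le j\le s$, and $\phi_*=\int V\,d\theta$. In $C^s$, each $\phi_j$ is close to $z^j$ and $\phi_*$ is close to $-z^{s+2}$.

\emph{Step 1: a Lagrangian with a flat maximum.} Let $\mathcal L$ be the monic linear differential operator of order $s$ that annihilates $\phi_0,\dots,\phi_{s-1}$. Its lower order coefficients are smooth and uniformly small. So $\mathcal L\phi_s>0$, and $\mathcal L\phi_*/\mathcal L\phi_s$ is uniformly close to $-\binom{s+2}{2}z^2$. Let $\nu_0$ maximize this ratio and let $-c_s$ be the maximum. Choose $c_0,\dots,c_{s-1}$ so that
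\[
g=\phi_*+\sum_{j=0}^sc_j\phi_j
\]
vanishes at $\nu_0$ together with its first $s-1$ derivatives. If $\mathcal O$ is small, then $\nu_0$ is close to $\frac12$ and all $c_j$ are close to $0$. In particular $1+\sum_{j\ge2}c_jp_j$ is the positive density of a probability measure $\lambda$, and $\lambda V=g-c_0-c_1z$.

By construction $\mathcal Lg\le0$, with equality at the interior point $\nu_0$. So $\mathcal Lg$ and its derivative vanish there, which gives $g=O(|\nu-\nu_0|^{s+2})$. By variation of constants,
\[
g(\nu)=\int_{\nu_0}^\nu\kappa(\nu,t)\,\mathcal Lg(t)\,dt.
\]
Here $\kappa(\cdot,t)$ is the combination of $\phi_0,\dots,\phi_{s-1}$ whose derivatives of orders $0,\dots,s-1$ at $t$ are $0,\dots,0,1$. Its derivative of order $s-1$ is everywhere close to $1$, and $s-1$ is odd. So $\kappa(\nu,t)$ has the sign of $\nu-t$, and $g\le0$.

\emph{Step 2: perturbation.} Let $\chi:\R\to[0,1]$ be smooth, compactly supported and equal to $1$ on $[-1,1]$. Put $\chi_\rho(\nu)=\chi((\nu-\nu_0)/\rho)$ and
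\[
V'=V-\chi_\rho g+\rho\Big(e^{\theta\nu}-\int e^{t\nu}\lambda(dt)\Big).
\]
Since $r\le s+1$, we have $\|V'-V\|_{C^r}=O(\rho)$. Up to an affine function, $\lambda V'=(1-\chi_\rho)g$. This is nonpositive and vanishes on $[\nu_0-\rho,\nu_0+\rho]$. Let $P^*$ be uniform on that interval and $\mu=\nu_0$. Then $P^*$ maximizes $E_P[\lambda V']$ on $\Pm$.

Suppose $v_P\ge v_{P^*}$ under $V'$. As $\lambda$ has positive density, $v_P=v_{P^*}$. So $E_P[e^{\theta\nu}]-E_{P^*}[e^{\theta\nu}]$ is a polynomial in $\theta$, and all moments of $P$ and $P^*$ beyond some order agree. By the Weierstrass approximation theorem the two measures agree on $(0,1]$. Both have mass one, so $P=P^*$.
\end{proof}

\section{Applications}\label{sec:app}
A receiver of type $\theta$ has decision utility $F_\theta(\nu)=\max_{a\in A}E_\nu[u(a,x,\theta)]$, and the sender then gets $G_\theta(\nu)$. An \emph{environment} is a smooth pair $V=(G,F)$ with each $F_\theta$ convex. Smoothness holds, for instance, if both utilities are smooth and $u$ is strongly concave in $a\in\R^k$.

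Environments in which $F_\theta$ has positive definite Hessian form an open subset of $C^\infty(\Theta\times\Delta(X),\R^2)$, and they are dense among all environments. So the open and dense sets of Section \ref{sec:main} remain open and dense among environments. Each of these strongly convex environments arises from a decision problem. Take $A=\Delta(X)$, receiver utility $F_\theta(a)+\nabla F_\theta(a)\cdot(\delta_x-a)$ and sender utility $G_\theta(a)$.

\subsection{A population with outside options}
A public experiment $P$ attracts a receiver of type $\theta$ and opportunity cost $c$ if $E_P[F_\theta]\ge c$. The sender gets $E_P[G_\theta]$ from those who attend, where $G>0$, and zero from the rest.

\begin{prop}
For an open and dense set of such environments there is $K$ such that $K$ signals attain the sender's optimum, for every prior and every distribution of $(\theta,c)$.
\end{prop}
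\begin{proof}
The aggregator $f(v)=E\big[\max\{v^1(\theta),0\}\mathbf 1_{v^2(\theta)\ge c}\big]$ is nondecreasing, and upper semicontinuous by Fatou's lemma. Apply Corollary \ref{cor:pareto}.
\end{proof}

\subsection{Screening with information}
Types are private and have a Borel distribution $\pi$. A menu is a Borel map $\theta\mapsto P_\theta\in\Pm$. The sender solves
\begin{align}
\sup_{(P_\theta)}\int E_{P_\theta}[G_\theta]\,\pi(d\theta)\qquad\text{s.t.}\quad E_{P_\theta}[F_\theta]\ge E_{P_{\theta'}}[F_\theta]\quad\forall\theta,\theta'.\label{eq:screen}
\end{align}
A solution exists for any continuous payoffs, by the usual argument (Page, 1992). Let each type choose from a compact set $M\subset\Pm$, with ties broken for the sender. By Theorem \ref{thm:select} and Fatou's lemma, her payoff is upper semicontinuous in $M$ for the Hausdorff metric, so it has a maximum. No incentive compatible menu does better than the closure of its range.

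\begin{prop}\label{prop:screen}
For every environment in an open and dense set there is $K<\infty$ such that the following hold at every prior.
\begin{itemize}
\item[(i)] For every incentive compatible menu $(P_\theta)$ there is an incentive compatible menu $(Q_\theta)$ such that, for all $\theta$,
\[
|\mathrm{supp}(Q_\theta)|\le K,\qquad E_{Q_\theta}[F_\theta]=E_{P_\theta}[F_\theta],\qquad E_{Q_\theta}[G_\theta]\ge E_{P_\theta}[G_\theta].
\]
\item[(ii)] For every $\pi$, every solution of \eqref{eq:screen} gives $\pi$-almost every type at most $K$ signals, and some solution does so for all types.
\end{itemize}
\end{prop}
\begin{proof}
Say that $Q\in\Pm$ \emph{replaces $P$ at $\theta$} if $E_Q[F_{\theta'}]\le E_P[F_{\theta'}]$ for all $\theta'$, with equality at $\theta'=\theta$. This relation is reflexive and transitive. Call $P$ \emph{maximal at $\theta$} if no replacement has a higher expectation of $G_\theta$.

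\emph{Step 1: a multiplier.} Let $P$ be maximal at $\theta$. Let $B_\theta$ be the set of $b=(b^1,b^2)\in B$ with $b^2(\theta)=0$ and $\nabla b^2(\theta)=0$. It is a closed subspace of codimension $d+1$. Put
\[
e_\theta=(1,-|\cdot-\theta|^2),\qquad O_\theta=\{te_\theta+b:\ t>0,\ b\in B_\theta,\ \|b\|<t\}.
\]
The set $O_\theta$ is a convex cone, open in $B_\theta$. If $v_Q-v_P\in O_\theta$, then by Taylor's formula $Q$ replaces $P$ at $\theta$ and is strictly better for the sender. So the convex set $\mathcal C=O_\theta+(v_P-\Vm)$ does not contain $0$.

I claim that some $\lambda\ne0$ is nonnegative on $\mathcal C$. Consider the image of $v_P-\Vm$ in $B/B_\theta$, a convex set containing $0$. If it lies in a hyperplane, some $\lambda\ne0$ vanishes on $\mathcal C$. Otherwise $v_P-\Vm$ contains a $(d+1)$-simplex transversal to $B_\theta$. Then $\mathcal C$ has nonempty interior and the Hahn--Banach theorem applies. This proves the claim.

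Both $\mathrm{cl}(O_\theta)$ and $v_P-\Vm$ contain $0$. Hence $P$ maximizes $\lambda(v_Q)$ over $Q\in\Pm$, and $\lambda\ge0$ on $O_\theta$.

\emph{Step 2: compactness of the multipliers.} Let $\mathcal E\subset B$ be the finite dimensional space of pairs of polynomials of degree at most two. It contains $e_\theta$. Nonnegativity on $O_\theta$ gives $|\lambda(b)|\le\lambda(e_\theta)\|b\|$ for $b\in B_\theta$. Any $b\in B$ is moved into $B_\theta$ by subtracting from $b^2$ its first order Taylor polynomial at $\theta$. Therefore $\|\lambda\|\le C_0\|\lambda|_{\mathcal E}\|$, with $C_0$ depending only on $\Theta$. After rescaling, $\lambda$ lies in
\[
\Lambda=\{\lambda:\ \|\lambda\|\le C_0,\ \|\lambda|_{\mathcal E}\|=1\}.
\]
This set is weak$^*$ compact, excludes $0$, and does not depend on $V$, $\mu$ or $\theta$. By Theorem \ref{thm:main}, for $V$ in an open and dense set, all maximal experiments have at most $K$ signals.

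\emph{Step 3: the new menu.} By Theorem \ref{thm:select} there is a Borel menu in which $Q_\theta$ maximizes the expectation of $G_\theta$ among the replacements of $P_\theta$ at $\theta$. By transitivity $Q_\theta$ is maximal at $\theta$. The menu is incentive compatible because
\[
E_{Q_\theta}[F_\theta]=E_{P_\theta}[F_\theta]\ge E_{P_{\theta'}}[F_\theta]\ge E_{Q_{\theta'}}[F_\theta].
\]
This proves (i). If $(P_\theta)$ is optimal, then $(Q_\theta)$ is optimal too, and the sender's gain is zero for almost every type. So almost every $P_\theta$ is itself maximal, which proves (ii).
\end{proof}

Thus a generic problem \eqref{eq:screen} is an ordinary screening problem whose allocations have finite dimension: $K$ beliefs and their probabilities. A replacement keeps each type's utility and does not raise the value of any misreport. So part (i) also holds when experiments are sold for money, with or without participation constraints.

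Theorem \ref{thm:main} and part (i) also hold within the class of payoffs that depend only on a given linear statistic $\tau(\nu)$, such as the posterior mean. In Section 2, use the polytopes $\tau(S)$ in place of the faces $S$. Signals in the relative interior of $S$ share one gradient along $\tau(S)$, so the proofs bound the number of values of $\tau$. Signals with the same value can be merged.

\subsection{Screening with costly information}
I now drop genericity of the environment. The next assumption says that different types rank experiments differently, also to first order.

\begin{ass}\label{ass:dist}
Modulo affine functions of $\nu$, the functions $F_\theta,\partial_{\theta_1}F_\theta,\dots,\partial_{\theta_d}F_\theta$ are linearly independent for each $\theta$, and $F_{\theta'}$ is not a positive multiple of $F_\theta$ when $\theta'\ne\theta$.
\end{ass}

\begin{prop}\label{prop:lag}
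Let Assumption \ref{ass:dist} hold and let $\mu$ have full support. There is a constant $C$, depending only on $F$ and $\mu$, with the following property. Let $(P_\theta)$ solve \eqref{eq:screen} for any $\pi$ and any continuous sender payoff $W$ in place of $G$. Then there is a Borel function $L$ with $\int L\,d\pi\le C\|W\|_\infty$ such that, for almost every $\theta$,
\[
P_\theta\in\arg\max_{P\in\Pm}E_P[W_\theta+\lambda_\theta F]\qquad\text{for some }\lambda_\theta\in C^2(\Theta)^*\text{ with }\|\lambda_\theta\|\le L(\theta).
\]
\end{prop}
\begin{proof}
All constants below are positive and depend only on $F$ and $\mu$.

\emph{Step 1: a strictly incentive compatible menu.} Fix $R\in\Pm$ with full support, for instance a Dirichlet distribution. In $L^2(R)$, let $F_\theta^\perp$ be the component of $F_\theta$ orthogonal to affine functions, and let $\hat F_\theta=F_\theta^\perp/\|F_\theta^\perp\|_2$. By Assumption \ref{ass:dist}, the map $\theta\mapsto\hat F_\theta$ is an injective immersion of a cube, hence bi-Lipschitz. Choose $\alpha>0$ with $|\alpha\hat F_\theta|\le\frac12$ everywhere. Then $R_\theta=(1+\alpha\hat F_\theta)R$ belongs to $\Pm$, and
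\begin{align}
E_{R_{\theta'}}[F_{\theta'}]-E_{R_\theta}[F_{\theta'}]=\tfrac\alpha2\|F_{\theta'}^\perp\|_2\,\|\hat F_{\theta'}-\hat F_\theta\|_2^2\ge c|\theta'-\theta|^2.\label{eq:strict}
\end{align}

\emph{Step 2: repairing a nearby menu.} Let $(Q_\theta)$ be a menu such that the functions $\xi_\theta(\theta')=E_{Q_\theta}[F_{\theta'}]-E_{P_\theta}[F_{\theta'}]$ satisfy $\|\xi_\theta\|_{C^2}\le\delta$. The Gram matrix of $F_\theta^\perp,\partial_{\theta_1}F_\theta^\perp,\dots,\partial_{\theta_d}F_\theta^\perp$ is invertible, uniformly in $\theta$. So their span contains a unique $\phi_\theta$ such that
\[
\zeta_\theta(\theta')=\xi_\theta(\theta')+E_R[\phi_\theta F_{\theta'}]
\]
vanishes together with its gradient at $\theta'=\theta$. It is Borel in $\theta$, and
\begin{align}
\|\phi_\theta\|_\infty\le C_1\delta,\qquad|\zeta_\theta(\theta')|\le C_1\delta|\theta'-\theta|^2.\label{eq:error}
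\end{align}
Let $t=C_1\delta\max\{2,1/c\}$, and take $\delta$ so small that $t\le1$. Define
\[
P'_\theta=(1-t)(Q_\theta+\phi_\theta R)+tR_\theta.
\]
This measure is nonnegative because $tR_\theta\ge C_1\delta R$. It lies in $\Pm$ because $\phi_\theta$ is orthogonal to affine functions. Moreover,
\[
E_{P'_\theta}[F_{\theta'}]=(1-t)\big(E_{P_\theta}[F_{\theta'}]+\zeta_\theta(\theta')\big)+tE_{R_\theta}[F_{\theta'}].
\]
By \eqref{eq:strict} and \eqref{eq:error}, the menu $(P'_\theta)$ is incentive compatible. Each $P'_\theta$ is within $C\delta$ of $Q_\theta$ in total variation norm. Optimality of $(P_\theta)$ now gives
\begin{align}
\int\big(E_{Q_\theta}[W_\theta]-E_{P_\theta}[W_\theta]\big)\,\pi(d\theta)\le C\|W\|_\infty\,\delta.\label{eq:calm}
\end{align}

\emph{Step 3: multipliers.} Let
\[
\gamma_\theta(\delta)=\max\big\{E_Q[W_\theta]-E_{P_\theta}[W_\theta]:\ Q\in\Pm,\ \|E_Q[F]-E_{P_\theta}[F]\|_{C^2}\le\delta\big\}.
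\]
It is nonnegative and concave in $\delta\ge0$. So $\gamma_\theta(\delta)/\delta$ increases to a limit $L(\theta)$ as $\delta\downarrow0$. By Theorem \ref{thm:select} the maximizers can be chosen to form a Borel menu. Then \eqref{eq:calm} and monotone convergence give $\int L\,d\pi\le C\|W\|_\infty$. When $L(\theta)<\infty$ we have $\gamma_\theta(\delta)\le L(\theta)\delta$ for all $\delta>0$, and Lemma \ref{lem:mult} applies with $V=F$.
\end{proof}

\begin{prop}\label{prop:cost}
Let $V=(G,F)$ be any environment satisfying Assumption \ref{ass:dist}, and let $\mu$ have full support. Suppose the sender pays $\varepsilon(H(\mu)-E_P[H])$ for delivering $P$, where $\varepsilon>0$.
\begin{itemize}
\item[(i)] If $H$ is in the residual set $\mathcal H_V$, every optimal menu gives almost every type finitely many signals. For each $\eta>0$ there is $K$, independent of $\pi$, such that at most a fraction $\eta$ of the types get more than $K$ signals.
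\item[(ii)] If $|X|=2$, $V$ is real analytic on a neighborhood of $\Theta\times[0,1]$ and $H$ is the Shannon entropy, every optimal menu gives almost every type finitely many signals.
\end{itemize}
\end{prop}
\begin{proof}
Apply Proposition \ref{prop:lag} with $W_\theta=G_\theta+\varepsilon H$. Almost every $P_\theta$ maximizes the expectation of $h=G_\theta+\lambda_\theta F+\varepsilon H$.

(i) We have $h=\lambda V+\varepsilon H$ for some $\lambda$ with $\|\lambda\|\le1+L(\theta)$. Apply Theorem \ref{thm:cost}(i) and Markov's inequality.

(ii) The function $\nu(1-\nu)h''(\nu)$ extends analytically to a neighborhood of $[0,1]$ and equals $-\varepsilon$ at $0$. So it has finitely many zeros in $[0,1]$, and $h'$ takes each value finitely often. Conclude as in Step 2 of Lemma \ref{lem:count}.
\end{proof}

\subsection{When a continuum of signals is needed}
In both examples $X=\{0,1\}$ and $\nu$ is the probability of state $1$. The first shows that genericity cannot be removed from Propositions \ref{prop:screen} and \ref{prop:cost}(i).

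\begin{prop}
Let $P^*$ be any experiment with infinite support. There are an environment satisfying Assumption \ref{ass:dist} and a type distribution such that every solution of \eqref{eq:screen} gives $P^*$ to half of the types.
\end{prop}
\begin{proof}
Let $\Theta=[2,5]$ and $F_\theta(\nu)=1/(\theta-\nu)$. Comparing poles verifies Assumption \ref{ass:dist}. Take the two-point Gauss rule for the measure $(\theta-\nu)^{-2}P^*$ (Theorem \ref{thm:gauss}), and multiply its weights by $(\theta-\nu)^2$ to get a measure $Q_\theta$. Its nodes are the roots of a monic quadratic $q_\theta$ that is smooth in $\theta$.

The rule is exact for cubics, so $Q_\theta$ and $P^*$ give the same integral to $1$, $\nu$ and $F_\theta$. The fourth derivative of $(\theta-\nu)^2F_{\theta'}(\nu)$ is $24(\theta-\theta')^2/(\theta'-\nu)^5\ge0$, so $E_{Q_\theta}[F_{\theta'}]\le E_{P^*}[F_{\theta'}]$. Hence the menu that gives $Q_\theta$ to $\theta\le3$ and $P^*$ to $\theta>3$ is incentive compatible.

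Let $\pi$ be uniform on $[2,3]\cup[4,5]$. Choose a smooth $G$ with $G_\theta=-q_\theta^2-F_\theta$ on $[2,3]$ and $G_\theta=\int_2^3F_s\,ds$ on $[4,5]$. Twice the sender's payoff from an incentive compatible menu is
\[
-\int_2^3E_{P_s}[q_s^2]\,ds-\int_4^5\!\!\int_2^3\big(E_{P_s}[F_s]-E_{P_\theta}[F_s]\big)\,ds\,d\theta.
\]
Both integrands are nonnegative, and both vanish at the menu above. So they vanish almost everywhere at any optimum. The first forces $P_s=Q_s$ for almost every $s\in[2,3]$. The second then shows that, for almost every $\theta\in[4,5]$, the Stieltjes transforms of $P_\theta$ and $P^*$ agree on $[2,3]$. Hence $P_\theta=P^*$.
\end{proof}

The second example shows that when decision utilities have kinks that move with the type, no small cost restores finiteness. Let $A=[0,1]$ and $\mu=\frac12$. With probability $\frac23$ the type $\theta$ is uniform on $[0,1]$, with $u=a(x-\theta)$ and $G_\theta=-\nu^2$. With probability $\frac13$ the type is $*$, with $u=-(a-x)^2$ and $G_*=\nu^2$.

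\begin{prop}
Add to the sender's payoff any function $H(\nu)$ of sufficiently small $C^2$ norm. Every optimal menu gives type $*$ uncountably many signals.
\end{prop}
\begin{proof}
For small $H$, the function $w_*=\nu^2+H$ is strictly convex and $w=-\nu^2+H$ is strictly concave. Let $P|\theta$ reveal only whether the belief drawn from $P$ exceeds $\theta$. Giving $P$ to $*$ and $P|\theta$ to each $\theta$ is incentive compatible, with payoff
\[
\Phi(P)=\tfrac13E_P[w_*]+\tfrac23\int_0^1E_{P|\theta}[w]\,d\theta.
\]

Conversely, take any incentive compatible menu. As in Kolotilin et al.\ (2017), the function $U(\theta)=E_{P_\theta}[(\nu-\theta)^+]$ is convex and lies between $(\frac12-\theta)^+$ and $\frac12(1-\theta)$. So $U(\theta)=E_P[(\nu-\theta)^+]$ for some $P\in\Pm$. No type $\theta$ prefers $P_*$, so $P$ dominates $P_*$ in the convex order. At almost every $\theta$, the function $t\mapsto E_{P_\theta}[(\nu-t)^+]$ has the same value and slope as $U$, which means $P_\theta|\theta=P|\theta$. By Jensen's inequality the menu earns at most $\Phi(P)$, and strictly less unless $P_*=P$. So in an optimal menu $P_*$ maximizes $\Phi$.

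When $H=0$, splitting the prior into $\frac12\pm s$ changes $\Phi$ by $s^2(1-4s)/3$. This is positive at $s=\frac16$ and negative at $s=\frac12$. So for small $H$, neither no information nor full information maximizes $\Phi$. It remains to exclude an atom of mass less than one at a point $y\in(0,1)$.

Suppose $P$ has such an atom. Let $Q^+$, $Q^-$ and $Q^0$ send a high signal on $\{\nu>y\}$ and a low signal on $\{\nu<y\}$. They assign the atom to the high signal, to the low signal, and half to each, respectively. Then $Q^0$ comes from $\frac12(Q^++Q^-)$ by merging the two high signals and merging the two low signals. Since $P$ has mass away from $y$, at least one of these merges joins distinct beliefs. Hence
\[
\beta=2E_{Q^0}[w]-E_{Q^+}[w]-E_{Q^-}[w]>0.
\]
Now split the atom evenly between $y-\eta$ and $y+\eta$. This raises $E_P[w_*]$, and leaves $P|\theta$ unchanged when $|\theta-y|>\eta$. For small $\eta$, before the split $P|\theta$ is uniformly close to $Q^+$ on $(y-\eta,y)$ and to $Q^-$ on $(y,y+\eta)$. After the split it is close to $Q^0$ on both intervals. So $\Phi$ rises by at least $\frac23\beta\eta+o(\eta)$, and $P$ is not a maximizer.
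\end{proof}

\section{Conclusion}
Bounds that count constraints grow without limit as the constraints multiply. I have shown that for generic smooth payoffs the number of signals does not. One finite number serves the whole Pareto frontier of the possibility set, and one serves all screening problems in a given environment. Two questions remain. The proofs give no explicit value of $K$. Also, genericity in Proposition \ref{prop:screen} refers to the indirect utilities. Outside models with a linear statistic, I do not know whether it can be obtained by perturbing only the primitives of a decision problem whose action has fewer than $|X|-1$ dimensions.

\appendix
\section{Theorems used in the proofs}

\begin{thm}[Kergin, 1980; Micchelli and Milman, 1980]\label{thm:kergin}
Let $S\subset\R^k$ be a convex body, $g\in C^{m-1}(S)$ and $y_0,\dots,y_{m-1}\in S$. The polynomial
\[
z\longmapsto\sum_{j=0}^{m-1}\int_{\Delta_j}D^jg\Big(\sum_{i=0}^jt_iy_i\Big)(z-y_0,\dots,z-y_{j-1})\,dt
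\]
agrees with $g$ at every $y_i$. Here $\Delta_j$ is the standard $j$-simplex, with uniform measure of mass $1/j!$. In particular, if the functions converge in $C^{m-1}$ and all nodes converge to $y$, these polynomials converge to the Taylor polynomial of degree $m-1$ of the limit at $y$.
\end{thm}

\begin{thm}[Bochnak et al., 1998, Chapters 2 and 9]\label{thm:semi}
A semialgebraic set is a finite union of smooth submanifolds. Its closure and its linear images are semialgebraic and have no greater dimension. If a semialgebraic map $M\to M'$ has fibers of dimension at most $e$, then $\dim M\le\dim M'+e$.
\end{thm}

\begin{thm}[Sion, 1958]\label{thm:sion}
A function on a product of two compact convex sets that is affine and continuous in each argument satisfies $\max\min=\min\max$.
\end{thm}

\begin{thm}[Bertsekas and Shreve, 1978, Proposition 7.33]\label{thm:select}
Let $T$ and $Y$ be compact metric spaces. Let $M\subset T\times Y$ be closed, with nonempty sections $M_t$, and let $g$ be continuous on $M$. Then $\max_{y\in M_t}g(t,y)$ is upper semicontinuous in $t$ and is attained by a Borel function of $t$.
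\end{thm}

\begin{thm}[Gauss quadrature; Gautschi, 2004, Section 1.4]\label{thm:gauss}
Let $\omega$ be a finite positive measure on $[0,1]$ with infinite support. Its monic orthogonal polynomial of degree two has two distinct roots in $(0,1)$. There is a positive measure $\omega'$ on these roots such that $\int g\,d\omega'\le\int g\,d\omega$ for every $g\in C^4$ with $g^{(4)}\ge0$. Equality holds for polynomials of degree at most three.
\end{thm}

\end{document}
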